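\documentclass[preprint,amsmath,amssymb,aps]{revtex4}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Sample size effects in bootstrap confidence levels for correlated fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The confidence level of a correlated fit can be estimated by comparing its
$\chi^2$ with the values found in recentered bootstrap resamples. We determine
how many degrees of freedom $d$ this procedure tolerates when there are $N$
independent samples. We assume a correct linear model, $d\to\infty$ with
$d/N\to0$, and uniformly bounded moments for all standardized linear
combinations of the data, which may be skewed. If the original covariance matrix
is reused, the confidence level is asymptotically correct if and only if
$d\ll N^{2/3}$. If the matrix is remade for each resample, it is correct whenever
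$d\ll N^{4/5}$. This condition is also necessary for Gaussian data and for all
symmetric data. We calculate the bias at $d\sim N^{4/5}$, and show that for
skewed data it can have either sign.
\end{abstract}

\maketitle

\section{Introduction}

Lattice QCD results are usually obtained by fitting a model to the average of
$N$ correlated data vectors, with a covariance matrix estimated from the same
vectors. Whether the fit is accepted depends on its confidence level, or
$p$-value. For Gaussian samples this can be read from Hotelling's $T^2$
distribution. For other samples it can be estimated by shifting the data so that
the model fits them exactly, and then repeating the fit on bootstrap resamples.
This recentering is due to Hall and Horowitz~\cite{HH}, and Christ, Eranki and
Kelly~\cite{CEK} have developed it for lattice calculations.

Toussaint and Freeman~\cite{TF} calculated the sample size effects on the error
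bars of a Gaussian fit with $d$ degrees of freedom. They distinguished resampling
that reuses the original covariance matrix from resampling that remakes it. One
of their correction factors stands out. The bootstrap with remade matrices is the
only method they consider whose variance has no relative bias of order $d/N$.
They did not resample $\chi^2$. Does the same cancellation protect the confidence
level, does it survive for non-Gaussian data, and where does it run out?

We answer these questions for correct linear models and independent samples,
under the moment condition of Eq.~(\ref{mom}), with $d\to\infty$ and $d/N\to0$.
The distribution of $\chi^2$ has width $\sqrt{2d}$. Reusing the covariance matrix
displaces the bootstrap distribution by an amount of order $d^2/N$, which matters
once $d$ reaches $N^{2/3}$. For sufficiently skewed data the $T^2$ distribution
fails at the same point. Remaking the matrix removes the whole term of order
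$d^2/N$, including the part due to skewness. What remains is $\omega d^3/N^2$,
with an explicit bounded coefficient $\omega$ that tends to one for Gaussian
data. Unless $\omega$ tends to zero, the method therefore fails when $d$ reaches
$N^{4/5}$. Theorems~\ref{T1} and~\ref{T2} give the precise statements.

For fixed $d$, the effect of non-Gaussian data on $T^2$ is given in
Ref.~\cite{KF}, and the higher order accuracy of the bootstrap for studentized
statistics is classical~\cite{HallBook}. For growing $d$, Pouzo~\cite{Pouzo}
proves bootstrap consistency for quadratic forms when $d$ grows more slowly than
$N^{1/4}$, with applications to specification tests. Much larger $d$ is possible
for the squared length of the mean, where no estimated matrix is
inverted~\cite{FK,Ferger}. The distribution of $T^2$ itself in large dimension is
studied in Refs.~\cite{PZ,LPZ}. El Karoui and Purdom~\cite{EKP} show that
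bootstrap variances of regression coefficients are inconsistent when $d$ is
proportional to $N$. We have not found the threshold $N^{4/5}$, or the coefficient
$\omega$, in earlier work. Our main tool, the removal of one or two samples from
an inverse matrix, is standard in random matrix theory~\cite{BS}.

\section{The problem}

Suppose that a linear model with $P$ parameters is fitted to $D$ data points, and
that the model is correct. There are then $d=D-P$ linear combinations of the data
whose true averages vanish whatever the parameters are. Call their values in
sample $a$ the vector $z_a$. As shown in Ref.~\cite{TF}, by an algebraic argument
that does not use normality, the minimized $\chi^2$ is $\ol z^{\,T}W^{-1}\ol z$,
where
\[
W=N^{-2}\sum_a(z_a-\ol z)(z_a-\ol z)^T .
\]
An overbar is an average over $a=1,\dots,N$, and angle brackets will denote an
average over trials.

The $z_a$ are independent copies of a vector $z$ with nonsingular covariance
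matrix. Since $\chi^2$ is unchanged by an invertible linear map of $z$, we take
$\av z=0$ and $\av{zz^T}=1$. Write $\|X\|_p=\av{|X|^p}^{1/p}$, where $|X|$ is the
Euclidean or operator norm. The distribution of $z$ may change with $N$.
Throughout the paper we assume
\begin{equation}\label{mom}
d\to\infty,\qquad \kappa\equiv d/N\to0,\qquad
\|v\cdot z\|_p\le C_p|v|\quad\hbox{for all $v$ and all finite $p$},
\end{equation}
with $C_p$ independent of $N$. In particular $\|z\|_p\le C_p\sqrt d$ for $p\ge2$.

A resample consists of $N$ draws with replacement, and contains sample $a$ a
total of $n_a$ times. Recentering replaces $z_a$ by $z_a-\ol z$. To treat all the
fits together, define
\begin{equation}\label{Qdef}
T_f=\sum_a f_az_a,\qquad
Q(f,w)=T_f^T\Big(\sum_a w_az_az_a^T-\frac1N T_wT_w^T\Big)^{-1}T_f ,
\end{equation}
with $Q=\infty$ if the matrix is singular. Then
\begin{equation}\label{three}
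\chi^2=Q(1,1),\qquad \chi^2_{\rm reuse}=Q(n-1,1),\qquad
\chi^2_{\rm remake}=Q(n-1,n).
\end{equation}
The confidence level $CL_{\rm reuse}$ or $CL_{\rm remake}$ is the probability
over resamples, with the data fixed, that the resampled value is at least
$\chi^2$. The corresponding probability in the $T^2$ distribution is $CL_{T^2}$.
We call a confidence level {\it valid} if its distribution over trials tends to
the uniform distribution on $[0,1]$.

The answers depend on a few moments of $z$. Let
\begin{equation}\label{const1}
\rho=|z|^2/d,\qquad m_k=\av{\rho^k},\qquad g=\av{\rho z},\qquad
\Sigma=\av{\rho zz^T},
\end{equation}
and
\begin{gather}
s=|g|^2,\qquad
t=g^T\Sigma g+\frac2d\av{(g\cdot z)\,z^T\Sigma z},\qquad
u=\av{\rho^2\,g\cdot z},\label{const2}\\
\omega=1+2(m_3-m_2)+2s+t-4u .\label{omega}
\end{gather}
Here $d^2s$ is the skewness of Ref.~\cite{MRS}. Because $z$ has unit covariance,
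every scalar function $F$ satisfies
\begin{equation}\label{bessel}
|\av{zF(z)}|\le\|F\|_2 .
\end{equation}
It follows from this and Eq.~(\ref{mom}) that all the quantities in
Eqs.~(\ref{const1})--(\ref{omega}) have bounded moments or are bounded.

\section{Examples}

Before doing the calculation we evaluate $\omega$ in three cases.

First let $z$ be a linear image of independent standardized variables with
uniformly bounded moments, as it is for Gaussian data. Then $|z|^2$ has variance
$O(d)$, so $\rho\to1$ in every $L^p$. Equation~(\ref{bessel}) applied to $\rho-1$
gives $g\to0$, and hence $\omega\to1$.

Next suppose only that $s\to0$. This includes all symmetric data, for which $z$
and $-z$ have the same distribution and $g=0$. Since $t$ and $u$ are $O(|g|)$,
and $m_3\ge m_2$ because $m_1=1$,
\begin{equation}\label{sym}
\omega=1+2(m_3-m_2)+o(1)\ge1-o(1).
\end{equation}

Finally, let the size of the noise vary from sample to sample, in step with one
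component of the data. Take $r$ to be log-normal with $\av r=1$ and
$\av{r^2}=m>1$, so that $\av{r^3}=m^3$. With an independent standard Gaussian
vector $\zeta$ in $d-1$ dimensions, put
\[
z=\big((r-1)/\sqrt{m-1},\ \sqrt r\,\zeta\big).
\]
For fixed $m$ this satisfies Eq.~(\ref{mom}). In every $L^p$ we have $\rho\to r$,
$g\cdot z\to r-1$ and $z^T\Sigma z/d\to mr$. Thus $u\to m^3-m$ and
$t\to(m^3-2m+1)+2m(m-1)$, and
\begin{equation}\label{logn}
s\to m-1,\qquad \omega\to m^2(2-m).
\end{equation}
For $m>2$ the coefficient is negative.

Theorem~\ref{T2} converts these numbers into rejection rates. For Gaussian data
with $d\sim N^{4/5}$, a nominal $5\%$ test based on $CL_{\rm remake}$ rejects a
correct model with limiting probability $0.9\%$. In the last example, with $m=3$
and $d\sim0.4N^{4/5}$, the limiting probability is $16\%$.

\section{Large $N$ expansion}

In this section and the next two, the weights are not random. The $w_a$ are
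nonnegative integers with $\ol w=1$, and at least $N/2$ of them are nonzero. The
$f_a$ and $h_a$ are real. With $\phi_a=1+w_a+|f_a|+|h_a|$, we assume that
$\ol{\phi^p}$ is bounded for each $p$. This implies $w_a^2=O(\sqrt N)$ uniformly
in $a$.

We write $X=\cO(b)$ if $\|X\|_p\le C'_pb$ for every $p$. In a bound that refers to
particular samples $a$ and $b$, the constant may contain a fixed power of
$\phi_a\phi_b$. Such powers are harmless, because they are always averaged over
the samples in the end. The error scales are
\begin{equation}\label{scales}
\delta=N^{-1/2}+\kappa,\qquad \epsilon=N^{-1/2}+\kappa^{3/2},\qquad
R=\sqrt d+N\kappa^3 .
\end{equation}
Note that $N\kappa^2\epsilon=\sqrt d\,\kappa^{3/2}+N\kappa^{7/2}=o(R)$.

For a set $S$ of at most two samples, define
\[
A_S=\frac1N\Big(1+\sum_{a\notin S}w_az_az_a^T\Big),\qquad H_S=A_S^{-1},\qquad
\Delta_S=A_S-1 .
\]
The unit matrix in the parentheses is a regulator, which we remove in
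Sec.~\ref{together}. The estimates in this section are uniform in $S$, so we omit
the subscript. We have
\[
\Delta=\sum_{a\notin S}B_a+\sigma,\qquad B_a=\frac{w_a}N(z_az_a^T-1),
\]
where the $B_a$ are independent with average zero, and $\sigma$ is a number of
size $O(N^{-1/2})$.

We need one result about small eigenvalues, from Oliveira~\cite{Oliveira}. There
is a $c_0>0$, depending only on $C_4$, such that for $M\ge d/c_0$ independent
samples the smallest eigenvalue of $M^{-1}\sum z_az_a^T$ is at least $1/2$, except
with probability $2e^{-c_0M}$. At least $N/3$ samples enter $A$ with weight one or
more. So $|H|\le6$ except with exponentially small probability, and the same holds
without the regulator. Since $|H|\le N$ always,
\begin{equation}\label{Hbound}
H=\cO(1).
\end{equation}

Independent random vectors with average zero obey the Marcinkiewicz--Zygmund bound
$\|\sum X_a\|_p^2\le C''_p\sum\|X_a\|_p^2$ for $p\ge2$, with a constant independent
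of the dimension. For fixed unit vectors $v$ and $v'$, we have
$B_av=\cO(\sqrt d/N)$ and $v^TB_av'=\cO(1/N)$. Therefore
\begin{equation}\label{first}
T_f=\cO(\sqrt{Nd}),\qquad \Delta v=\cO(\sqrt\kappa),\qquad
v^T\Delta v'=\cO(N^{-1/2}).
\end{equation}
Two further bounds are proved in Appendix I. With the samples in $S$ left out of
$T_f$,
\begin{equation}\label{second}
\|\Delta^2v\|_2=O(\kappa),\qquad \|\Delta T_f\|_2=O(d).
\end{equation}

Now use the exact expansions
\[
H=1-H\Delta=1-\Delta+\Delta H\Delta=1-\Delta+\Delta^2-\Delta H\Delta^2 .
\]
The first two give
\begin{equation}\label{Hv}
(H-1)v=\cO(\sqrt\kappa),\qquad v^T(H-1)v'=\cO(\delta).
\end{equation}
In the third, $\av{B_a^2}=w_a^2(d\,\Sigma-1)/N^2$, and
\[
|\av{v^T\Delta H\Delta^2v}|\le\|\Delta v\|_4\|H\|_4\|\Delta^2v\|_2=O(\kappa^{3/2}).
\]
Thus, in operator norm,
\begin{equation}\label{EH}
\av H=1+\kappa\,\ol{w^2}\,\Sigma+O(\epsilon).
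\end{equation}
If $z$ is a sample independent of $H$, then conditioning on $z$ in
Eq.~(\ref{Hv}) gives
\begin{equation}\label{q}
q(z)\equiv z^THz/N=\kappa\rho+\cO(\kappa\delta).
\end{equation}

\section{Average of the quadratic forms}

The Sherman--Morrison formula will reduce $Q$ to the forms
\[
Y_{fh}=\frac1N T_f^TH_\emptyset T_h
=\sum_{a,b}f_ah_b\,\frac{z_a^TH_\emptyset z_b}N .
\]
We average the diagonal and off-diagonal terms separately.

For a diagonal term,
\[
\frac{z_a^TH_\emptyset z_a}N=\frac{q_a}{1+w_aq_a}
=q_a-w_aq_a^2+w_a^2q_a^3+\cO(\kappa^4),\qquad q_a=\frac{z_a^TH_az_a}N .
\]
The moments of $q_a$ hardly depend on $a$. Indeed, for a fresh sample $z$,
\[
0\le z^T(H_a-H_\emptyset)z/N\le w_a\,(z^TH_az_a/N)^2=\cO(\kappa/N).
\]
So $\av{q_a^k}=\mu_k+O(\kappa^k/N)$, where $\mu_k=\av{(z^TH_\emptyset z/N)^k}$.
Equation~(\ref{q}) shows that $\mu_k=\kappa^k(m_k+o(1))$. The diagonal terms of
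$\av{Y_{fh}}$ therefore sum to
\begin{equation}\label{diag}
N\big(\ol{fh}\,\mu_1-\ol{fhw}\,\mu_2+\ol{fhw^2}\,\mu_3\big)+O(N\kappa^4+\kappa).
\end{equation}

We do not know $\mu_1$ accurately enough to use this directly, but it can be
eliminated. The exact identity
$\sum_aw_az_a^TH_\emptyset z_a/N=d-{\rm tr}\,H_\emptyset/N$, together with
Eq.~(\ref{diag}) for $fh=w$, gives
\begin{equation}\label{mu1}
\mu_1=\kappa+\ol{w^2}\,\mu_2-\ol{w^3}\,\mu_3+O(\kappa^4+\kappa/N).
\end{equation}

For $a\ne b$, remove both samples. Let $H=H_{\{a,b\}}$, let $q(z)$ be as in
Eq.~(\ref{q}), and put $y=z_a^THz_b/N$. Inverting a two by two matrix gives
\[
\frac{z_a^TH_\emptyset z_b}N=
\frac{y}{(1+w_aq(z_a))(1+w_bq(z_b))-w_aw_by^2}.
\]
The denominator is at least one, since $y^2\le q(z_a)q(z_b)$. Dropping its last
term changes the fraction by at most $w_aw_b|y|^3=\cO(d^{3/2}/N^3)$. Summed over
pairs, this is $O(\kappa\sqrt d)=o(R)$.

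The averages over $z_a$ and $z_b$ now factorize. Write $\av{\cdot}_z$ for an
average over a fresh sample with $H$ fixed. The result is $\av{V_a^THV_b}/N$,
where
\[
V_a=\av{\frac z{1+w_aq(z)}}_z .
\]
Expand the denominator, and use $\av z=0$ and Eqs.~(\ref{bessel}) and~(\ref{q}).
This gives
\begin{equation}\label{Va}
V_a=-w_a\kappa(g+e)+w_a^2\kappa^2\av{\rho^2z}+\cO(\kappa^2\delta),
\end{equation}
where
\[
e=\frac1d\av{z\,z^T(H-1)z}_z=\cO(\delta).
\]
By Eq.~(\ref{Hv}),
\[
(g+e)^TH(g+e)=g^THg+2g\cdot e+\cO(\delta\sqrt\kappa+\delta^2).
\]
The first two terms are linear in $H$, so Eq.~(\ref{EH}) can be applied to them.
For the second we use $|\av{z\,z^TMz}|/d\le C|M|$ for any matrix $M$, which
follows from Eq.~(\ref{bessel}). The average is $s+\kappa\,\ol{w^2}\,t+O(\epsilon)$.
Also $(g+e)^TH\av{\rho^2z}=u+\cO(\delta)$. Hence
\begin{equation}\label{off}
\av{V_a^THV_b}=w_aw_b\kappa^2\big(s+\kappa\,\ol{w^2}\,t\big)
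-w_aw_b(w_a+w_b)\kappa^3u+O(\kappa^2\epsilon).
\end{equation}

Multiply by $f_ah_b/N$ and sum over $a\neq b$. Extending the sum to $a=b$ costs
only $O(\kappa^2)$. Adding Eq.~(\ref{diag}) and using Eq.~(\ref{mu1}), we find
\begin{align}
\frac{\av{Y_{fh}}}N={}&\ol{fh}\,\kappa
+\big(\ol{fh}\;\ol{w^2}-\ol{fhw}\big)\mu_2
+\big(\ol{fhw^2}-\ol{fh}\;\ol{w^3}\big)\kappa^3m_3\nonumber\\
&+\ol{fw}\;\ol{hw}\,\kappa^2\big(s+\kappa\,\ol{w^2}\,t\big)
-\big(\ol{fw^2}\;\ol{hw}+\ol{fw}\;\ol{hw^2}\big)\kappa^3u+o(R/N).\label{mean}
\end{align}

\section{Fluctuations of the quadratic forms}

The leading fluctuation of $Y_{ff}$ does not involve the covariance matrix. It is
\[
U_f=\frac1N\sum_{a\ne b}f_af_b\,z_a\cdot z_b ,
\]
which has average zero and variance $O(d)$. To show this we use the Efron--Stein
inequality~\cite{BLM}. It states that ${\rm var}\,F\le\sum_a\av{(F-F_a)^2}$,
where $F_a$ is any function that does not depend on sample $a$.

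Take $F=Y_{ff}-U_f$, and let $F_a$ be the same expression with sample $a$ omitted.
Put $T'=T_f-f_az_a$ and $p_a=z_a^TH_aT'/N$. The Sherman--Morrison formula gives
\begin{equation}\label{incr}
F-F_a=\frac{2f_a}N\,z_a^T(H_a-1)T'+f_a^2q_a-\frac{w_a(p_a+f_aq_a)^2}{1+w_aq_a}.
\end{equation}
The vector $z_a$ is independent of $H_a$ and $T'$. Thus $q_a=\cO(\kappa)$ and
$p_a=\cO(\sqrt\kappa)$, and the last two terms are $\cO(\kappa)$.

The $L^2$ norm of the first term is $2|f_a|\,\|H_a\Delta_aT'\|_2/N$. On the event
$|H_a|\le6$, Eq.~(\ref{second}) bounds this by $O(\kappa)$. The complementary
event is exponentially unlikely, and all the factors have polynomially bounded
moments, so it contributes a negligible amount. Therefore
${\rm var}\,F=O(N\kappa^2)=o(d)$, and
\begin{equation}\label{fluct}
Y_{ff}=\av{Y_{ff}}+U_f+o_P(\sqrt d),\qquad Y_{fh}=\av{Y_{fh}}+O_P(\sqrt d).
\end{equation}
The second statement follows from the first by applying it to $f\pm h$. As usual,
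$o_P$ and $O_P$ denote orders in probability.

Now let $f^0,\dots,f^B$ be a fixed number of coefficient sequences, each with
bounded averages of all powers, and suppose that
$\ol{f^if^j}\to\delta_{ij}$. Appendix II shows that the variables
\begin{equation}\label{xi}
\xi_i=U_{f^i}/\sqrt{2d}
\end{equation}
then converge jointly to independent standard Gaussians.

\section{$\chi^2$ of the original and bootstrap fits}\label{together}

With probability tending to one, removing the regulator changes $Y_{fh}$ by at
most $36|T_f||T_h|/N^2=O_P(\kappa)$. Equations~(\ref{mean}) and~(\ref{fluct}) show
that each $Y_{fh}$ is $O_P(d)$, so $Y_{ww}<N$ with probability tending to one.
Applying the Sherman--Morrison formula to Eq.~(\ref{Qdef}),
\begin{align}
Q(f,w)&=Y_{ff}+\frac{Y_{fw}^2}{N-Y_{ww}}+o_P(1)\nonumber\\
&=\av{Y_{ff}}+\frac{\av{Y_{fw}}^2}{N-\av{Y_{ww}}}+U_f+o_P(\sqrt d).\label{Qexp}
\end{align}

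It remains to insert the multiplicities. Each $n_a$ is binomial, and its moments
are within $O(1/N)$ of those of a Poisson variable with mean one. The powers
$n_a^p$ and $n_b^p$ are negatively correlated for $a\ne b$, so $\ol{n^p}$ has
variance $O(1/N)$. Thus, up to $O_P(N^{-1/2})$, the averages $\ol{n^2}$,
$\ol{n^3}$ and $\ol{n^4}$ are $2$, $5$ and $15$. With $f=n-1$ we have $\ol f=0$
exactly, and to the same accuracy
\begin{equation}\label{poisson}
\ol{f^2}=1,\qquad \ol{f^2n}=2,\qquad \ol{f^2n^2}=7,\qquad
\ol{fn}=1,\qquad \ol{fn^2}=3 .
\end{equation}
For two independent resamples, $\ol{ff'}=O_P(N^{-1/2})$. The fraction of nonzero
$n_a$ tends to $1-e^{-1}>1/2$.

Consequently, for $B$ resamples, there is an event of probability tending to one
on which these relations hold to within $(Nd)^{-1/4}$, at least half of the
multiplicities in each resample are nonzero, and $\ol{n^p}$ is at most twice its
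limit for all $p$ up to a slowly growing bound. The preceding sections apply to
every sequence of multiplicities in these events. Since the multiplicities are
independent of the data, we may condition on them. The tolerance $(Nd)^{-1/4}$
changes Eq.~(\ref{Qexp}) by $O(\kappa^{1/4}\sqrt d)$, which is negligible.

For the original fit, $f=w=1$ and Eq.~(\ref{mean}) gives
\[
\av{Y_{11}}/N=\kappa+\kappa^2s+\kappa^3(t-2u)+o(R/N).
\]
The second term of Eq.~(\ref{Qexp}) adds $N[\kappa^2+\kappa^3(1+2s)]+o(R)$.

When the covariance matrix is reused, $f=n-1$ and $w=1$. Because $\ol f=0$, we get
$\av{Y_{ff}}=d+o(R)$ and $\av{Y_{fw}}=o(R)$.

When it is remade, $f=n-1$ and $w=n$. The coefficient of $\mu_2$ in
$\av{Y_{ff}}$ is $1\cdot2-2=0$. This cancellation happens because the variance and
the third central moment of the multiplicities are equal. Up to terms that are
$o(R/N)$,
\begin{align*}
\av{Y_{ff}}/N&=\kappa+\kappa^2s+\kappa^3(2m_3+2t-6u),\\
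\av{Y_{fw}}/N&=\kappa+\kappa^2(2s-m_2)+o(\kappa^2),\\
\av{Y_{ww}}/N&=2\kappa+O(\kappa^2).
\end{align*}
The second term of Eq.~(\ref{Qexp}) now adds
$N[\kappa^2+\kappa^3(2+4s-2m_2)]+o(R)$. The terms of order $N\kappa^2$ agree with
those of the original fit. The terms of order $N\kappa^3$ exceed them by the
coefficient $\omega$ of Eq.~(\ref{omega}).

Finally, take $f^0=1$ in Eq.~(\ref{xi}), and let $f^i$ be $n-1$ for the $i$'th
resample. We have proved the following.

\begin{theorem}\label{T1}
Assume Eq.~(\ref{mom}), and consider a fixed number $B$ of independent resamples.
Let
\[
c=d+(1+s)\frac{d^2}N+(1+2s+t-2u)\frac{d^3}{N^2},\qquad
R=\sqrt d+\frac{d^3}{N^2}.
\]
Then, for $i=1,\dots,B$,
\begin{align*}
\chi^2&=c+\sqrt{2d}\,\xi_0+o_P(R),\\
\chi^2_{{\rm reuse},i}&=d+\sqrt{2d}\,\xi_i+o_P(R),\\
\chi^2_{{\rm remake},i}&=c+\omega\,\frac{d^3}{N^2}+\sqrt{2d}\,\xi_i+o_P(R),
\end{align*}
where $\xi_0,\dots,\xi_B$ converge jointly in distribution to independent standard
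Gaussians.
\end{theorem}

\section{Biases in the confidence levels}

Theorem~\ref{T1} averages over both the data and the resamples, but an experiment
has only one data set. Using two resamples bridges this gap. Let $\chi^2_*$ be
either bootstrap statistic, and let $\Phi$ be the standard normal distribution
function. Suppose first that $d=O(N^{4/5})$, so that $R=O(\sqrt d)$. Suppose also
that the center of $\chi^2_*$ in Theorem~\ref{T1} is
$c+(\lambda+o(1))\sqrt{2d}$ with $\lambda$ finite.

Let $\hat F(x)$ be the probability, with the data fixed, that
$\chi^2_*\le c+x\sqrt{2d}$. The theorem with $B=1$ gives
$\langle\hat F(x)\rangle\to\Phi(x-\lambda)$, and with $B=2$ it gives
$\langle\hat F(x)^2\rangle\to\Phi(x-\lambda)^2$. So $\hat F(x)\to\Phi(x-\lambda)$
in probability. The convergence is uniform in $x$, because $\hat F$ is monotone
and $\Phi$ is continuous. It follows that
\begin{equation}\label{CL}
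CL=\Phi(\lambda-\xi_0)+o_P(1),\qquad
{\rm Prob}(CL\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)-\lambda\big).
\end{equation}
This confidence level is valid only for $\lambda=0$.

If instead the displacement of the center divided by $R$ stays away from zero,
and the displacement divided by $\sqrt d$ tends to $+\infty$ or $-\infty$, then
$\av{CL}={\rm Prob}(\chi^2_*\ge\chi^2)$ tends to one or zero respectively.

The displacement is $-(1+s+o(1))d^2/N$ for the reused matrix, and
$\omega d^3/N^2$ for the remade matrix. Passing to subsequences on which the
relevant ratios converge, we obtain parts (a) and (b) below.

The $T^2$ distribution is that of $\chi^2$ for Gaussian data, for which $s=0$. For
$d=o(N^{4/5})$, Theorem~\ref{T1} shows that its center is displaced by
$-s\,d^2/N+o(\sqrt d)$, and the same argument applies.

For symmetric data we can say more, by the sign argument of Efron~\cite{Efron}.
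The off-diagonal terms of $\av{Y_{11}}$ vanish exactly, since each is odd in one
sample. Then $\av{Y_{11}}=d+O(\kappa)$, and by Eq.~(\ref{fluct}) the variable
$(Y_{11}-d)/\sqrt{2d}$ has the same standard Gaussian limit as it does for
Gaussian data. Without the regulator, $\chi^2=Y_{11}/(1-Y_{11}/N)$ is an
increasing function of $Y_{11}$. This proves the last part.

\begin{theorem}\label{T2}
Assume Eq.~(\ref{mom}).
\begin{enumerate}
\item[(a)] $CL_{\rm reuse}$ is valid if and only if $d=o(N^{2/3})$. If
$d/N^{2/3}\to\infty$, it tends to zero in probability.
\item[(b)] $CL_{\rm remake}$ is valid if $d=o(N^{4/5})$. This condition is also
necessary whenever $|\omega|$ stays away from zero, and in particular whenever
$s\to0$. If $d=O(N^{4/5})$ and
\[
\frac{\omega\,d^{5/2}}{\sqrt2\,N^2}\to\lambda ,
\]
then Eq.~(\ref{CL}) holds. If $d/N^{4/5}\to\infty$, then $CL_{\rm remake}$ tends
in probability to one when $\liminf\omega>0$, and to zero when $\limsup\omega<0$.
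\item[(c)] For $d=o(N^{4/5})$, $CL_{T^2}$ is valid if and only if
$s\,d^{3/2}/N\to0$. For symmetric data it is valid without any restriction on $d$
beyond Eq.~(\ref{mom}).
\end{enumerate}
\end{theorem}

Neither $CL_{T^2}$ nor $CL_{\rm remake}$ is always the better choice. For the
skewed data of Eq.~(\ref{logn}) and $N^{2/3}\ll d\ll N^{4/5}$, only the bootstrap
with remade matrices is valid. For symmetric data and $N^{4/5}\ll d\ll N$, only
the $T^2$ distribution is valid, and the remade bootstrap makes a correct model
look almost perfect.

These are limiting statements, and we have not tested their accuracy at finite
$N$. They do not cover autocorrelated samples, nonlinear models or $d$
proportional to $N$. When $\omega\to0$, as for $m=2$ in Eq.~(\ref{logn}), we have
not found where the remade bootstrap fails.

\section*{Appendix I}

Here we prove Eq.~(\ref{second}). All sums omit the samples in $S$, and
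$\tilde\Delta=\sum_aB_a$. By Eq.~(\ref{first}), the number $\sigma$ contributes
$O(\kappa)$ to $\|\Delta^2v\|_2$ and $O(\sqrt d)$ to $\|\Delta T_f\|_2$. So it is
enough to treat $\tilde\Delta$.

In
\[
\av{|\tilde\Delta^2v|^2}=\sum_{a,b,a',b'}\av{v^TB_aB_bB_{a'}B_{b'}v}
\]
a term vanishes if some index occurs only once. For $a\ne b$, conditioning on one
sample at a time gives $\|B_aB_bv\|_2=O(d/N^2)$. The orderings $abba$ and $abab$
are therefore $O(d^2/N^4)$, by the Cauchy--Schwarz inequality. So is the ordering
$aabb$, since $|\av{B_a^2}|=O(d/N^2)$. A term with four equal indices is
$\|B_a^2v\|_2^2=O(d^3/N^4)$. The total is $O(\kappa^2+\kappa^3)$.

Next write
\[
\tilde\Delta T_f=\sum_af_aB_az_a+\sum_{a\ne b}f_bB_az_b .
\]
In the first sum, $B_az_a=w_a(|z_a|^2-1)z_a/N$. This sum has average
$O(d|g|)=O(d)$ and variance $O(d^3/N)=O(d^2)$. In the second sum, two terms are
uncorrelated unless they involve the same unordered pair of samples. Its mean
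square is thus at most $2\sum_{a\ne b}f_b^2\|B_az_b\|_2^2=O(d^2)$.

\section*{Appendix II}

We prove the joint limit of the variables in Eq.~(\ref{xi}) by the usual
martingale argument for degenerate $U$-statistics~\cite{Hall84}. Fix real numbers
$\lambda_i$. Put $K_{ab}=\sum_i\lambda_if^i_af^i_b$ and
$\psi_a=1+\sum_i|f^i_a|$, so that $|K_{ab}|\le C\psi_a\psi_b$. Then
\[
\sum_i\lambda_iU_{f^i}=\sum_bM_b,\qquad M_b=\frac2N\,z_b\cdot J_b,\qquad
J_b=\sum_{a<b}K_{ab}z_a ,
\]
and the $M_b$ are martingale differences. Since $\|J_b\|_4\le C\psi_b\sqrt{Nd}$,
\[
\sum_b\av{M_b^4}=O(d^2/N)=o(d^2).
\]

The sum of the conditional variances is
\[
\frac4{N^2}\sum_b|J_b|^2=\frac4{N^2}\sum_{a,a'}L_{aa'}\,z_a\cdot z_{a'},\qquad
L_{aa'}=\sum_{b>\max(a,a')}K_{ab}K_{a'b},
\]
where $|L_{aa'}|\le CN\psi_a\psi_{a'}$. Its average is
\[
\frac{4d}{N^2}\sum_{a<b}K_{ab}^2=2d\Big(\sum_i\lambda_i^2+o(1)\Big).
\]
The terms with $a\ne a'$ contribute $O(d)$ to its variance, and those with $a=a'$
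contribute $O(d^2/N)$. Both are $o(d^2)$.

A martingale array whose conditional variances sum to a constant in probability,
and whose fourth moments sum to $o(1)$, has a Gaussian limit with that constant as
its variance (Ref.~\cite{HallHeyde}, Corollary 3.1). Hence
$\sum_i\lambda_i\xi_i$ is asymptotically Gaussian with variance
$\sum_i\lambda_i^2$. As the $\lambda_i$ were arbitrary, the joint limit follows.

\end{document}
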